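# The price of a small design density for least squares series estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression function of Hölder smoothness $m$ on $[0,1]^d$ is estimated from $n$ observations with Gaussian errors. The design density is only known to be at least $\alpha$, where $\alpha\to0$ and $n\alpha\to\infty$. For $d\ge2$ and $m\ge2$, we find the best worst-case integrated squared error of least squares over all bases that are fixed in advance and piecewise continuous at their natural scale. Its order is
$$\min\{\alpha^{-1}n^{-2m/(2m+d)},\ (n\alpha)^{-2/(2+d)}\}.$$
The first term is the bound of Delecroix and Protopopescu, and the second is the rate of the regressogram. None of these estimators is minimax, whereas piecewise polynomials are minimax when $d=1$. For densities that are also bounded above, and under a sample size condition, we find the best power of $1/\alpha$ in the bias of regular compactly supported wavelet bases ($d\ge2$, $m>1$). In the same setting, and in every dimension, spline wavelets pay the whole factor $1/\alpha$, up to an iterated logarithm.

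**Keywords:** Nonparametric regression, series estimators, least squares, lower bounds, covariate shift, regressogram, wavelets, splines.

## 1 Introduction

Let $Y_l=g(X_l)+U_l$, $l=1,\dots,n$, where the $X_l$ are independent with density $f$ on $K=[0,1]^d$. The errors $U_l$ are independent standard normal variables, independent of the design. Given orthonormal functions $e_1,\dots,e_q$ in $L^2(K)$, the series estimator $\widehat g_V$ is the least squares fit in their span $V$. We ask how accurate the choice of $V$ can make it, in the usual norm $\|\cdot\|$ of $L^2(K)$, when $f$ may take small values.

Newey [14], Belloni, Chernozhukov, Chetverikov and Kato [4] and Chen and Christensen [7] obtained convergence rates for the classical bases when $f$ is bounded away from zero. In that case the rate $n^{-2m/(2m+d)}$ of Stone [16] is attained.

Delecroix and Protopopescu [9] worked on windows where the infimum $\alpha=\alpha_n$ of $f$ may tend to zero. For a basis with approximation error $q^{-m/d}$, the bound in their Theorem 3 reads
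$$\|\widehat g_V-g\|^2=\mathcal O_P\Big(\frac q{n\alpha}+\frac{q^{-2m/d}}{\alpha}\Big).\tag{1}$$
The factor $1/\alpha$ in the variance reflects a real shortage of observations. In the bias it comes from an eigenvalue bound, so one might expect a well localized basis to remove it.

This amplification of the bias has since been studied under the name of covariate shift. Ma, Pathak and Wainwright [11] showed that kernel ridge regression avoids it, and constructed a kernel for which norm-constrained least squares is suboptimal. Amortila, Cao and Krishnamurthy [2] obtained the full factor with a class of two functions. Maran and Szepesvári [13] constructed features whose Lebesgue constant is unstable under a change of design. In these lower bounds the model is built to fail. Here the statistician chooses the basis, knowing $n$, $\alpha$ and $m$, and the lower bound must survive that choice.

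We take the unit cube as the window and assume throughout:

**A0** $\alpha\to0$ and $n\alpha\to\infty$.

Put $r=\lceil m\rceil-1$. Let $\mathcal G$ be the unit ball of the Hölder space of functions whose derivatives of order $r$ have Hölder exponent $m-r\in(0,1]$. For $2\le M\le\infty$, let $\mathcal F_M$ be the set of densities with $\alpha\le f\le M$. Since (1) is a bound in probability, our criterion is the worst-case upper quartile
$$R_n(\widehat g,M)=\inf\Big\{t:\ \sup_{f\in\mathcal F_M,\ g\in\mathcal G}P\big(\|\widehat g-g\|^2>t\big)\le\tfrac14\Big\}.$$
We write $R_n(V,M)$ for $R_n(\widehat g_V,M)$, and count the loss as infinite when the least squares fit is not unique. As usual in minimax theory, the least favourable pair $(f,g)$ may change with $n$.

Section 2 treats general bases when $M=\infty$. Section 3 compares two bases in dimension one. Section 4 treats wavelet bases in higher dimension and allows a finite $M$, as in [9]. The rates are compared in Section 5, and Section 6 concludes. All proofs are collected in the Appendix.

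## 2 General lower bounds

The positive constants $c,C$ do not depend on $n,\alpha,M,q$ or the mesh $h$. All statements are for $n$ large enough. When $1/h$ is an integer, $\mathcal P_h^k$ denotes the functions that are polynomials of total degree at most $k$ on each cell of the grid of mesh $h$. Least squares in $\mathcal P_h^0$ is the regressogram.

We begin with the benchmark, whose order is familiar (see [16] and [11]).

**Proposition 1** *Under **A0**, for all $d$, $m$ and $M$,*
$$\inf_{\widehat g}R_n(\widehat g,M)\asymp(n\alpha)^{-2m/(2m+d)},$$
*where the infimum is over all estimators. The rate is attained by least squares in $\mathcal P_h^r$ on a suitable subsample.*

**Proof.** Deferred to the Appendix.

Fix $\kappa\in(0,1/4]$. Our only condition on a $q$-dimensional space $V$ is the following.

**A1** $K$ contains $q$ closed axis-parallel cubes of side $\kappa q^{-1/d}$, with disjoint interiors, on each of which all functions of $V$ are continuous.

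Every continuous basis satisfies **A1**, including the trigonometric and Legendre bases. So do the Haar basis and the spaces $\mathcal P_h^k$. No bound on the basis functions or on their moduli of continuity is required, and no approximation property is assumed.

**Theorem 1** *Assume **A0** and $d\ge2$.*

a) *Let $m>1$ and $\beta=\min(1,m-1)$. Every space satisfying **A1** obeys*
$$R_n(V,\infty)\ge c\Big[\frac q{n\alpha}+\min\big\{q^{-2/d},\ \alpha^{-\beta}q^{-2m/d}\big\}\Big],$$
*where $c$ depends only on $d,m,\kappa$.*

b) *If $m\ge2$, the infimum over all such spaces, of all dimensions, is*
$$\inf_VR_n(V,\infty)\asymp\min\big\{\alpha^{-1}n^{-2m/(2m+d)},\ (n\alpha)^{-2/(2+d)}\big\}.$$
*This order is attained by $\mathcal P_h^r$ or by the regressogram.*

**Proof.** Deferred to the Appendix.

In the setting of part b), the optimized bound (1) can therefore be improved only where the regressogram improves it. Moreover, for every $m>1$, least squares on the subsample of Proposition 1 has a strictly better rate than least squares on the whole sample in any space satisfying **A1**.

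The proof moves labelled points around one another, an idea taken from Mairhuber's theorem [12] on multivariate interpolation. Along the motion we follow the margin of the optimal separating hyperplane [5], whose dual weights then provide the design. An exchange argument deals with the discontinuities of the basis, and produces the regressogram term.

## 3 The one-dimensional case: two examples

Points on a line cannot pass one another, and the conclusion of Theorem 1 fails there.

**Example 1: Piecewise polynomials**

**Proposition 2** *Assume **A0**, $d=1$ and $h\asymp(n\alpha)^{-1/(2m+1)}$. Then $R_n(\mathcal P_h^r,\infty)\le C(n\alpha)^{-2m/(2m+1)}$.*

**Proof.** Deferred to the Appendix. It rests on the classical fact that a univariate least squares polynomial interpolates its target.

**Example 2: Spline wavelets**

The Jaffard–Meyer wavelets [10], used in [9] on a ball, are built from tensor-product splines. Although splines are well localized, they behave very differently from Example 1. The construction is univariate, but it gives the result in every dimension. From now on we use the following sample size condition.

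**A2** $1/h$ is an integer, $h\to0$, and $n\alpha h^d/\log(1/h)\to\infty$.

Let $\mathcal S_h^k$ be the space of tensor-product splines of degree $k\ge1$ and class $C^{k-1}$ on the grid.

**Theorem 2** *Assume **A0**, **A2** and $h\log\log(1/\alpha)\to0$. Let $d\ge1$, $m>0$, and let $V\subset\mathcal S_h^k$ contain all B-splines supported in $K$. Then*
$$R_n(V,2)\ge c\Big[\frac1{n\alpha h^d}+\frac{h^{2m}}{\alpha\log\log(1/\alpha)}\Big].$$
*If $k\ge r$, then $R_n(\mathcal S_h^k,\infty)\le C[(n\alpha h^d)^{-1}+h^{2m}/\alpha]$.*

**Proof.** Deferred to the Appendix.

For splines, neither power of $\alpha$ in (1) can thus be lowered uniformly, even among densities bounded by $2$. The regression functions in the proof vanish near $\partial K$, so this is not a boundary effect.

The reason is that a spline with one prescribed zero in each cell can grow from cell to cell, as is known from cardinal interpolation [15]. Moving the zeros towards the knots makes the growth doubly exponential, and a bounded density turns out to be enough to hold them in place.

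## 4 The multidimensional case: wavelet bases

We now ask for the best wavelet basis when the density is bounded above. Consider finite-dimensional spaces $V_h$ with the following property.

**A3($k$)** There are a constant $L$ and a finite-dimensional space $W\subset C^k(K)$, both independent of $h$, such that for each cell $Q$ at distance at least $Lh$ from $\partial K$:

- inside $Q$, every $v\in V_h$ is a rescaled element of $W$;
- every polynomial $\pi$ of degree at most $k$ agrees inside $Q$ with some $v\in V_h$ that vanishes at distance more than $Lh$ from $Q$ and satisfies $|v|\le L\sup_Q|\pi|$.

This covers compactly supported multiresolution wavelets of class $C^k$, splines of degree at least $k$, and $\mathcal P_h^k$, which for $d=1$ is the span of Alpert's multiwavelets [1]. Put
$$\Lambda_k=\min\big\{1/\alpha,\ (M/\alpha)^{2k/(2k+1)}\big\}.$$

**Theorem 3** *Assume **A0**, **A2** and $d\ge2$. The bound $M\in[2,\infty]$ may depend on $n$.*

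a) *If **A3($k$)** holds for some $k\ge1$, then*
$$R_n(V_h,M)\ge c\big[(n\alpha h^d)^{-1}+\Lambda_kh^{2m}\big].$$

b) *If $m>1$, then*
$$R_n(\mathcal P_h^r,M)\asymp(n\alpha h^d)^{-1}+\Lambda_rh^{2m}.$$

**Proof.** Deferred to the Appendix.

For fixed finite $M$, the best power of $1/\alpha$ in the squared bias, among spaces satisfying **A3($r$)**, is therefore exactly $2r/(2r+1)$. The least favourable designs lie in thin slabs. The effect resembles that of flat triangles in finite element interpolation [3].

## 5 Convergence rates

Take $\alpha=n^{-a}$ with $0<a<1$, let $d\ge2$ and $m\ge2$, and write $s=2m/(2m+d)$. The table gives the exponent $e$ of the best risk $n^{-e}$. In the last two rows we assume $a<s$ and optimize over the meshes allowed in Theorems 3 and 2. The last row holds up to an iterated logarithm.

| Estimators | $M$ | Exponent $e$ | $d=m=2$, $a=\frac13$ |
|---|---|---|---|
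| All | any | $s(1-a)$ | $4/9$ |
| Series satisfying **A1** | $\infty$ | $\max\{s-a,\ \frac{2(1-a)}{2+d}\}$ | $1/3$ |
| Wavelets satisfying **A3($r$)** | fixed, finite | $s(1-a)-\frac{2r}{2r+1}a(1-s)$ | $10/27$ |
| Splines $\mathcal S_h^k$, $k\ge r$ | any | $s-a$ | $1/3$ |

The two terms of the second row cross at
$$a_*=\frac{2(m-1)}{2m+d}.$$
Below $a_*$, the rate given by (1) is the best possible under **A1**. Above $a_*$, these series estimators gain nothing from smoothness beyond the first derivative.

## 6 Conclusion

In dimension at least two, the factor $1/\alpha$ in the bias term of (1) is a feature of least squares itself, in the sense of Theorem 1. An upper bound on the density lowers its power for piecewise polynomials, but not for splines.

We have not determined whether **A1** can be dropped. The exact rate over general bases also remains open when $1<m<2$ or when $M$ is finite.

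## 7 Appendix

Let $\Phi=(e_1,\dots,e_q)'$ and $\Gamma=\sum_l\Phi(X_l)\Phi(X_l)'$. For a function $\xi$, let $\Pi\xi\in V$ be the least squares fit to the values $\xi(X_l)$. The conditional mean of the loss, given the design, is
$$\rho=\|\Pi g-g\|^2+\operatorname{tr}\Gamma^{-1}.$$
We set $\rho=\infty$ when $\Gamma$ is singular. Lower bounds on $\rho$ therefore need only be checked when $\Gamma$ is invertible.

We often use Chernoff's bound: a set of probability $p$ contains at least $np/2$ design points, except with probability at most $e^{-np/8}$.

**Lemma 1**

a) *If $P(\rho\ge t)\ge0.85$ for one admissible pair $(f,g)$, then $R_n\ge t/20$. If $P(\rho\le t)\ge0.9$ for all pairs, then $R_n\le10t$.*

b) *For bounded $\xi$ and $p\in V$, with probability at least $0.9$,*
$$\sum_l(\Pi\xi-\xi)^2(X_l)\le10n\int(p-\xi)^2f.$$

c) *If $v_1,\dots,v_N\in V$ are orthonormal and $\sum_j\int v_j^2f\le2N\alpha$, then $\rho\ge N/(20n\alpha)$ with probability at least $0.9$.*

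**Proof.** a) A Gaussian vector $Z$, centred or not, satisfies $E|Z|^4\le3(E|Z|^2)^2$. By the Paley–Zygmund inequality, the loss is at least $\rho/20$ with conditional probability at least $0.3$, and $0.85\times0.3>1/4$. The second assertion follows from Markov's inequality.

b) The fit is at least as good as $p$ on the sample. Apply Markov's inequality.

c) Complete the $v_j$ to an orthonormal basis of $V$. Then
$$\operatorname{tr}\Gamma^{-1}\ge\sum_{j\le N}\Gamma_{jj}^{-1}\ge N^2\Big/\sum_{j\le N}\Gamma_{jj},$$
and Markov's inequality applies again. ■

**Lemma 2** *Assume **A2**. Take at most $h^{-d}$ boxes $B$ on which $f\ge\lambda$, with $\lambda|B|\ge\alpha h^d$. With probability tending to one, uniformly in $f$ and the boxes,*
$$\sum_{X_l\in B}\pi^2(X_l)\ge cn\lambda|B|\sup_B\pi^2$$
*for all these boxes and all polynomials $\pi$ of degree at most $k$ in each variable.*

**Proof.** Divide each box into a large fixed number of congruent sub-boxes. By equivalence of norms on polynomials, $|\pi|\ge\frac12\sup_B|\pi|$ throughout one sub-box. By Chernoff's bound and **A2**, every sub-box contains at least $cn\lambda|B|$ points. ■

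**Lemma 3** *Assume **A2**. With probability tending to one, uniformly over $\mathcal F_M\times\mathcal G$,*
$$\rho\le C\big[(n\alpha h^d)^{-1}+\Lambda h^{2m}\big]$$
*in each of the following cases:*

a) *$\Lambda=1/\alpha$, for $\mathcal P_h^r$ and for $\mathcal S_h^k$ with $k\ge r$;*

b) *$\Lambda=(M/\alpha)^{2r/(2r+1)}$, for $\mathcal P_h^r$ with $r\ge1$ and $M<\infty$;*

c) *$\Lambda=1$, for $\mathcal P_h^r$, if $r=0$, or $d=1$, or the fit uses a suitable subsample.*

**Proof.** Apply Lemma 2 to the cells, with $\lambda=\alpha$. It gives $\Gamma\ge cn\alpha I$, which bounds the trace.

a) Choose $v\in V$ with $\sup|g-v|\le Ch^m$ (for splines, see [8]). Then
$$cn\alpha\|\Pi g-v\|^2\le\sum_l(\Pi g-v)^2(X_l)\le\sum_l(g-v)^2(X_l)\le Cnh^{2m}.$$

b) In a cell $Q$, let $T$ be a Taylor polynomial of $g$ of degree $r$. Write $\Pi g-T=A\pi$ with $A\ge0$ and $\sup_Q|\pi|=1$. Summing over the design points of $Q$, the normal equations and Lemma 2 give
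$$A\sum\pi^2\le Ch^m\sum|\pi|,\qquad\sum\pi^2\ge cn\alpha h^d.\tag{2}$$

The multivariate Remez inequality [6] gives $|\{x\in Q:|\pi|\le t\}|\le Ct^{1/r}h^d$ for all such $\pi$ and all $t>0$. Take $t=(\alpha/M)^{r/(2r+1)}$. Choose a $t$-net of these normalized polynomials in the sup-norm, with at most $(3/t)^C$ elements.

For each element, the number of design points of $Q$ where its modulus is at most $2t$ is binomial, with mean at most
$$CnMt^{1/r}h^d=Cn\alpha h^dt^{-2}.$$
The probability that one of these counts, in one of the cells, exceeds twice this bound is at most $h^{-d}(3/t)^C\exp(-cn\alpha h^dt^{-2})$, which tends to zero. Outside that event,
$$\sum|\pi|\le t\cdot Cn\alpha h^dt^{-2}+t^{-1}\sum\pi^2\le Ct^{-1}\sum\pi^2.$$
Hence $A\le Ch^m/t$.

c) If $r=0$, then (2) gives $A\le Ch^m$.

For the subsample, keep the first $\lfloor cn\alpha h^d\rfloor$ observations in each sub-box from the proof of Lemma 2. The bound on $\Gamma$ and (2) remain valid. Now $\sum|\pi|\le Cn\alpha h^d$, so again $A\le Ch^m$.

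Finally, let $d=1$. Each cell contains at least $r+1$ distinct design points. Suppose that $e=g-\Pi g$ had at most $r$ zeros in a cell. Some polynomial $\pi$ of degree at most $r$, vanishing only at the sign changes of $e$, would satisfy $e\pi\ge0$. The normal equations would then make every design point of the cell a zero of $e$, a contradiction.

By Rolle's theorem, each of $e,e',\dots,e^{(r)}$ therefore has a zero in the cell. Since $(\Pi g)^{(r)}$ is constant there, $|e^{(r)}|\le Ch^{m-r}$. Integrating gives $|e|\le Ch^m$. ■

**Proof of Propositions 1 and 2.** The upper bounds follow from Lemmas 1 a) and 3 c), with $h\asymp(n\alpha)^{-1/(2m+d)}$.

For the lower bound, take $f=\alpha$ on half of $K$ and consider functions $g$ supported there. With probability tending to one, at most $n\alpha$ observations fall in that half, and their design is uniform. Stone's lower bound [16], of order $N^{-2m/(2m+d)}$ in probability for $N$ such observations, applies. ■

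**Signed configurations.** Assume **A1**. Until the end of the proof of Theorem 1 a), put
$$h=\kappa q^{-1/d},\qquad\eta=h/200,\qquad\varepsilon=40\sqrt\alpha.$$
A *configuration* is a nonempty finite list of points $x_i$ in the interiors of the cubes, with signs $s_i=\pm1$, such that points of opposite sign are at least $\eta$ apart. Its *margin* is
$$\gamma=\operatorname{dist}\big(0,\operatorname{conv}\{s_i\Phi(x_i)\}\big).$$
The margin is continuous in the points. It is unchanged by duplicating a point, and does not decrease when a point is deleted. If $v\in V$ satisfies $s_iv(x_i)\ge1$ for all $i$, then $\gamma\ge1/\|v\|$.

**Lemma 4** *If $q\le n^{d/(2m+d)}$ and some configuration has margin in $[\varepsilon,2\varepsilon]$, then $R_n(V,\infty)\ge c\eta^{2m}/\alpha$.*

**Proof.** By Carathéodory's theorem, the point of the convex hull nearest to zero can be written
$$z=\sum_{i=1}^Nw_is_i\Phi(x_i),\qquad w_i>0,\quad\sum w_i=1,\quad N\le q+1,$$
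with distinct $x_i$. We have $z'\,s_i\Phi(x_i)\ge\gamma^2$ for each $i$, and the weighted average of these numbers is $\gamma^2$. All of them thus equal $\gamma^2$. So $p=z'\Phi/\gamma^2$ satisfies $p(x_i)=s_i$ and $\|p\|=1/\gamma$.

Take the function equal to $s_i$ on the open ball of radius $\eta/2$ around each $x_i$, and to zero elsewhere. Mollify it at scale $\eta/4$. The result $\xi$ satisfies $|\xi|\le1$, equals $s_i$ near $x_i$, and $g=c\eta^m\xi$ belongs to $\mathcal G$.

Choose disjoint balls $B_i$ around the $x_i$, so small that $\xi=s_i$ and $|\Phi-\Phi(x_i)|\le\gamma/40$ on $B_i$. Define
$$f=\alpha+(1-\alpha)\sum_i\frac{w_i+1/N}{2}\,\frac{\mathbf 1_{B_i}}{|B_i|}.$$
Since $|p-\xi|\le1/40$ on the balls,
$$\int(p-\xi)^2f\le\alpha(2/\varepsilon)^2+40^{-2}=1/320.$$
By Lemma 1 b), with probability at least $0.9$ the fit $v=\Pi\xi$ has residual sum of squares at most $n/32$. Also, except with probability $Ne^{-n/(32N)}=o(1)$, each $B_i$ contains at least $nw_i/8$ design points.

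Let $y_i$ be the design point of $B_i$ with the smallest absolute residual. Then $\sum w_i(v(y_i)-s_i)^2\le1/4$, and so
$$\frac12\le\sum_iw_is_iv(y_i)\le\Big|\sum_iw_is_i\Phi(y_i)\Big|\,\|v\|\le4\varepsilon\|v\|.$$
Thus $\|\Pi\xi-\xi\|\ge1/(8\varepsilon)-1\ge c/\sqrt\alpha$. Lemma 1 a) completes the proof. ■

**Lemma 5** *Let $d\ge2$ and $m>1$. If no configuration has margin in $[\varepsilon,2\varepsilon]$, then*
$$\delta:=\sup_{g\in\mathcal G}\inf_{v\in V}\|g-v\|\ge c\min\{\eta,\ \eta^m\varepsilon^{1-m}\}.$$

**Proof.** Fix $u\in[h/4,h/2]^d$. In each cube $Q=z_Q+[0,h]^d$ of **A1**, mark the 24 *sites*
$$a_j^Q=z_Q+u+(3j\eta,0,\dots,0),\qquad j=1,\dots,24.$$
Call a family $\mathcal C$ of cubes *split* if a single $v\in V$ with $\|v\|\le1/\varepsilon$ takes, in every cube of $\mathcal C$, a value at least $1$ at one site and a value at most $-1$ at another.

*Step 1: interpolation on a split family.* Let $\mathcal C$ be split and nonempty. Its positive and negative sites, one of each per cube, form a configuration of margin at least $\varepsilon$. By hypothesis this margin exceeds $2\varepsilon$. By continuity, it stays above $2\varepsilon$ under duplications, deletions and continuous motions through configurations.

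A point can travel to any site of its cube that does not carry the opposite sign. It follows the line of sites, and passes each intermediate site along a semicircle of radius $\eta$. This is where $d\ge2$ is used.

Every assignment of signs to all the sites of $\mathcal C$ can be reached in this way. If both signs are wanted in a cube, first bring its two points to sites where their signs are wanted, parking one at a spare site if necessary. Then send copies to the other sites. If only one sign is wanted, delete the other point before sending copies.

All these assignments thus have margin above $2\varepsilon$. Summing over the sites of $\mathcal C$, we obtain
$$\Big|\sum_a\mu_a\Phi(a)\Big|\ge2\varepsilon\sum_a|\mu_a|\qquad\text{for all real }\mu_a.$$
In particular the $\Phi(a)$ are linearly independent, and $24|\mathcal C|\le q$. Any data $y=(y_a)$ have a unique interpolant of the form $T_{\mathcal C}y=\sum\mu_a\Phi(a)'\Phi$, which is linear in $y$. Since $\|T_{\mathcal C}y\|^2=\sum\mu_ay_a$, we get
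$$\|T_{\mathcal C}y\|\le|y|_\infty/(2\varepsilon).\tag{3}$$

*Step 2: exchange.* Let $\mathcal C,\mathcal C'$ be disjoint nonempty split families with $|\mathcal C'|>|\mathcal C|/2$. We show that $\mathcal C\cup\{Q\}$ is split for some $Q\in\mathcal C'$.

Consider data on $\mathcal C'$ that take opposite values at $a_{2j-1}^Q$ and $a_{2j}^Q$, for all $j$ and $Q$. They form a space of dimension $12|\mathcal C'|>6|\mathcal C|$. Hence some such $y$, with $|y|_\infty=1$, has an interpolant $v'=T_{\mathcal C'}y$ that vanishes at the first six sites of every cube of $\mathcal C$. In some $Q\in\mathcal C'$, the function $v'$ takes the values $1$ and $-1$ at two sites.

Next, put the same data
$$(t_1,-t_1,t_2,-t_2,t_3,-t_3,0,\dots,0)$$
in every cube of $\mathcal C$. Choose $t\in\mathbb R^3$, with $|t|_\infty=1$, so that the interpolant $v$ given by $T_{\mathcal C}$ vanishes at those two sites of $Q$. Then $v+v'$ takes both values $\pm1$ at sites of every cube of $\mathcal C\cup\{Q\}$. Its norm is at most $1/\varepsilon$, by (3).

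*Step 3: most cubes are not split.* Let $\mathcal C_1$ be a maximal split family. Let $\mathcal C_{j+1}$ be a maximal split family among the cubes not yet used, and stop when it is empty. Step 2 gives $|\mathcal C_{j+1}|\le|\mathcal C_j|/2$, and Step 1 gives $|\mathcal C_1|\le q/24$. At least $11q/12$ cubes $Q$ are left, and for none of them is $\{Q\}$ split.

*Step 4: approximation.* Put $\omega=\max(1,2\varepsilon/\eta)$, so that $2\varepsilon\le\omega\eta\le1/2$. Let $D_1,D_2$ be the residuals of the orthogonal projections of $\cos\omega x_1$ and $\sin\omega x_1$ on $V$, and put $D=(D_1^2+D_2^2)^{1/2}$. Then
$$\int D^2\le C\omega^{2m}\delta^2.$$

Given $Q$, choose $b$ so that $\sin\omega(x_1-b)$ takes the values $\mp\sin(3\omega\eta/2)$ at $a_1^Q,a_2^Q$. These values have modulus at least $\omega\eta$. The projection $v$ of this function has norm at most $1$, and differs from it by at most $D$ at every point. If $D\le\omega\eta/2$ at both sites, then $v/\varepsilon$ shows that $\{Q\}$ is split. By Step 3,
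$$\sum_Q\big[D^2(a_1^Q)+D^2(a_2^Q)\big]\ge cq\omega^2\eta^2.$$
This holds for every $u$. Integrating over $u$ and using $qh^d=\kappa^d$ gives $\int D^2\ge c\omega^2\eta^2$. Hence $\delta\ge c\eta\omega^{1-m}$, as claimed. ■

**Proof of Theorem 1.** a) Suppose first that $q\le n^{d/(2m+d)}$. Either Lemma 4 or Lemma 5 applies, and $R_n\ge\delta^2$. Therefore
$$R_n(V,\infty)\ge c\min\{q^{-2/d},\ \alpha^{-\beta}q^{-2m/d}\}.\tag{4}$$

For the variance, let $q\ge2$ and take $x_0$ inside one of the cubes. Choose orthonormal $v_1,\dots,v_{q-1}\in V$ vanishing at $x_0$, and a ball $B$ around $x_0$ on which $\sum v_j^2\le\alpha$. Apply Lemma 1 a) and c) with $f=\alpha+(1-\alpha)\mathbf 1_B/|B|$. This gives
$$R_n(V,\infty)\ge cq/(n\alpha).\tag{5}$$
For $q=1$, (5) follows from (4). For $q>n^{d/(2m+d)}$, (4) follows from (5). Both therefore hold for all $q$.

b) The lower bound follows by minimizing a) over $q$.

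For the upper bound, Lemma 3 c), applied with smoothness $1$ and $h\asymp(n\alpha)^{-1/(2+d)}$, gives the regressogram term. The other term is the smaller one only when $\alpha\ge n^{-a_*}$. In that case take $h\asymp n^{-1/(2m+d)}$. Then $n\alpha h^d\ge cn^{2/(2m+d)}$, so **A2** holds and Lemma 3 a) applies. ■

**Bounded designs.** The last two proofs share a construction. Put $K_0=[1/8,3/8]^d$. Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $K_0$ and supported in $(0,1/2)^d$.

Take $S\subset K_0$ and $\lambda\in[1,M]$ with $\lambda|S|\le1/4$. Let $f=\lambda$ on $S$ and $f=\alpha$ on the rest of $\{x_1\le1/2\}$. On the other half of $K$, give $f$ the constant value that makes it a density. This value lies in $[1,2]$, so $f\in\mathcal F_M$. If $p$ and $\xi$ vanish on that other half, then
$$\int(p-\xi)^2f\le\lambda\int_S(p-\xi)^2+\alpha\|p-\xi\|^2.\tag{6}$$

The spaces in Theorems 2 and 3 contain at least $ch^{-d}$ nonzero functions with disjoint supports in $\{x_1\le1/2\}$. Taking $S$ empty in Lemma 1 c) proves the variance terms of both theorems. Their upper bounds follow from Lemma 3. Only the lower bounds on the bias remain.

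**Proof of Theorem 2.** We first work on the line, with knots at the integers. Let $\tau$ be a small constant, fixed below. Until then, constants do not depend on $\tau$.

Put $A=\tau^{k+2}/\sqrt\alpha$ and $A_0=1$. As long as $A_{j-1}<A$, define
$$u_j=\tau\max\{A_{j-1}^{-1/4},(A_{j-1}/A)^{1/k}\},\qquad\ell_j=\tau^2/A_{j-1},$$
$$A_j=A_{j-1}u_j^{-k}=\tau^{-k}\min\{A_{j-1}^{1+k/4},A\}.$$
Let $J$ be the first index with $A_J\ge A$. The second term of the maximum can be selected only when $j=J$. Hence $A_j\ge2A_{j-1}$, $\ell_j\le u_j^2$, and
$$A\le A_J\le\tau^{-k}A,\qquad J\le C\log\log(1/\alpha),\qquad\sum u_j\le C\tau.$$
Set $I_0=[0,1]$, $I_j=[j+u_j,j+u_j+\ell_j]$ and $I=\bigcup_{j=0}^JI_j$. Fix a smooth $\xi_0$ with values in $[0,1]$, equal to $1$ on $I_0$ and to zero outside $(-1,1+\tau)$. Since $u_1=\tau$, it vanishes on $I_1,\dots,I_J$.

*Step 1: a close fit must grow.* Let $v$ be a spline with
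$$\int_I(v-\xi_0)^2\le C_0\tau^4.\tag{7}$$
Its polynomial pieces $v_j$ on $[j,j+1]$ satisfy $v_j=v_{j-1}+b_j(x-j)^k$. We claim that, if $\tau$ is small in terms of $C_0$ and $k$, then for $1\le j\le J$,
$$A_j/2\le|b_j|\le2A_j,\qquad v_j=b_j\big[(x-j)^k+O(u_j^k)\big].\tag{8}$$
The error term bounds the coefficients in powers of $x-j$, with a constant depending only on $k$.

Put $b_0=1$ and $u_0=\tau$. By (7), $v_0=1+O(\sqrt{C_0}\,\tau^2)$. This estimate for $j=1$, or (8) at the preceding step for $j>1$, shows that $v_{j-1}$ has coefficients $O(|b_{j-1}|)$ and equals $b_{j-1}(1+O(u_{j-1}+u_j))$ on $I_j$.

By (7), some $z\in I_j$ satisfies
$$|v(z)|\le\sqrt{C_0}\,\tau^2\ell_j^{-1/2}\le\sqrt{C_0}\,u_jA_{j-1}.$$
Since $z-j=u_j(1+O(u_j))$, it follows that
$$b_j=\frac{v(z)-v_{j-1}(z)}{(z-j)^k}=-b_{j-1}u_j^{-k}\Big[1+O\big((1+\sqrt{C_0})(u_{j-1}+u_j)\big)\Big].$$
The relative errors sum to $O((1+\sqrt{C_0})\tau)$. This proves (8) by induction. In particular,
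$$\int_J^{J+1}v^2\ge cA^2.\tag{9}$$

*Step 2: a close fit exists.* Let $p_0$ be the spline on $[0,J+1]$ that equals $1$ on $I_0$ and vanishes at $j+u_j$ for $1\le j\le J$. The same induction, with $z=j+u_j$, gives (8) for $p_0$. Thus $|p_0'|\le CA_{j-1}/u_j$ on $I_j$, and
$$\int_I(p_0-\xi_0)^2\le C\sum_jA_{j-1}^2u_j^{-2}\ell_j^3\le C\tau^4\sum_jA_{j-1}^{-1/2}\le C\tau^4.$$
Extend $p_0$ by its B-spline expansion, so that it is supported in $[-k,J+k+1]$. B-spline coefficients are bounded by a constant times the local sup-norm [8]. Hence $\alpha\int(p_0-\xi_0)^2\le C\alpha A_J^2\le C\tau^4$.

*Step 3: the sample.* Place $N\asymp1/(hJ)$ disjoint copies of this construction along $x_1\in[1/8,3/8]$, scaled by $h$ and aligned with the grid. Let $E$ be the union of the grid cells contained in $[1/8,3/8]^{d-1}$; this factor is omitted when $d=1$.

Let $S$ be the union of the copies of $I$, times $E$, and take $\lambda=1$. Let $\xi$ be $\chi$ times the sum of the copies of $\xi_0$. Let $p$ be the sum of the copies of $p_0$, times the sum of the B-splines in the other variables that are supported in $[0,1]^{d-1}$. This last sum lies in $[0,1]$ and equals $1$ on $E$. By (6) and Step 2,
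$$\int(p-\xi)^2f\le C\tau^4Nh.$$

The grid cuts $S$ into at most $h^{-d}$ boxes, each of volume at least $h^d\tau^2/A\ge\alpha h^d$. On each of them $\Pi\xi-\xi$ is a polynomial. Lemmas 1 b) and 2 give, with probability at least $0.85$,
$$\int_S(\Pi\xi-\xi)^2\le C\tau^4Nh.$$
Consider the pairs formed by a copy and a point of $E$. For at least half of them in measure, the rescaled restriction of $\Pi\xi$ to the corresponding line satisfies (7), with a constant $C_0$ independent of $\tau$.

Now fix $\tau$ small enough for Step 1. By (9),
$$\|\Pi\xi\|^2\ge cNhA^2\ge\frac c{\alpha\log\log(1/\alpha)}.$$
Since $\|\xi\|\le1$ and $ch^m\xi\in\mathcal G$, Lemma 1 a) concludes. ■

**Proof of Theorem 3.** As $\mathcal P_h^r$ satisfies **A3($r$)**, it suffices to prove the bias term in a). Write the points of a rescaled cell as $(u,y)\in[0,1]^{d-1}\times[0,1]$.

*Step 1: a functional that detects degree $k$.* Let $W'$ be the span of the functions
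$$(u,t)\mapsto t^j\,\partial_y^jw(u,0),\qquad w\in W,\quad0\le j<k.$$
It is a finite-dimensional space of continuous functions, and it does not contain $t^k$. Choose $N=\dim W'+1$ interior points $(u_i,t_i)$ at which interpolation from $W'\oplus\mathbb Rt^k$ is uniquely solvable. This is an open condition. Since $d\ge2$, we may therefore take the $u_i$ distinct.

By continuity, for all points $(u_i',t_i')$ sufficiently near these, there are numbers $\mu_i$ such that
$$\sum|\mu_i|\le C,\qquad\sum\mu_i(t_i')^k=1,\qquad\sum\mu_i\varphi(u_i',t_i')=0\quad(\varphi\in W').\tag{10}$$
Choose a smooth $\mathbb Z^{d-1}$-periodic function $\psi$ with $|\psi|\le1$, equal to $t_i^k$ near $u_i$. Put
$$\xi(x)=\chi(x)\,\psi(x_1/h,\dots,x_{d-1}/h).$$
Then $ch^m\xi\in\mathcal G$.

*Step 2: the design.* Let $\tau$ be a small constant, fixed below. Until then, constants do not depend on $\tau$. Define
$$\lambda=\min\{M,\alpha^{-1/(2k)}\},\qquad\theta^{2k+1}=\tau^{-d-2}\alpha/\lambda.$$
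Note that $\theta\to0$. Select at least $ch^{-d}$ cells in $K_0$, at mutual distances greater than $2Lh$. In each of them take the $N$ boxes given, in rescaled coordinates, by
$$|u-u_i|_\infty\le\tau,\qquad|y/\theta-t_i|\le\tau.$$
Let $S$ be their union. Since $\lambda\theta\le\tau^{-(d+2)/3}$, for small $\tau$ we have
$$\lambda|S|\le C\tau^d\lambda\theta\le C\tau^{(2d-2)/3}\le1/4.$$

By **A3($k$)**, there is $p\in V_h$ that equals $(y/\theta)^k$ in every selected cell, vanishes for $x_1>1/2$, and satisfies $|p|\le L\theta^{-k}$. On $S$ we have $|p-\xi|\le k\tau$. So (6) gives
$$\int(p-\xi)^2f\le C\tau^{d+2}\lambda\theta+C\alpha\theta^{-2k}\le C\tau^{d+2}\lambda\theta.$$

*Step 3: the fit.* Each box has probability $\lambda\theta(2\tau h)^d\ge\alpha h^d$. By **A2**, with probability tending to one every box contains at least half its expected number of design points. In each box choose the design point where $|\Pi\xi-\xi|$ is smallest. By Lemma 1 b), with probability at least $0.85$, the squares of these residuals sum to at most $C\tau^2h^{-d}$. In at least half of the selected cells, all $N$ residuals are then at most $C\tau$.

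In such a cell, write the chosen points as $(u_i',\theta t_i')$, and let $w\in W$ be the rescaled fit. Then $|w(u_i',\theta t_i')-(t_i')^k|\le C\tau$. On the other hand, by Taylor's formula and equivalence of norms on $W$, the function $w(u,\theta t)$ differs from an element of $W'$ by at most $C\theta^k\|w\|$. Applying (10), and fixing $\tau$ small enough, we obtain
$$\frac12\le\sum_i\mu_iw(u_i',\theta t_i')\le C\theta^k\|w\|.$$
Summing over these cells gives $\|\Pi\xi\|^2\ge c\theta^{-2k}\ge c\Lambda_k$. Since $\|\xi\|\le1$ and $\Lambda_k\to\infty$, Lemma 1 a) completes the proof. ■
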